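# Approximating the Log-Partition Function in Policy Mirror Descent Induces Unlearning When Prompts Share Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

PMD-mean, the reinforcement learning algorithm of Kimi K1.5, replaces the log-partition term in policy mirror descent (PMD) by the mean reward. Its update is known to be a conservative version of the exact one, provided that the model can represent it. We ask what happens when the model is only known to represent the exact update.

We show that PMD-mean can then permanently unlearn prompts, even with binary rewards, unlimited data and exact optimization. In a two-parameter log-linear model with widely spread difficulties, all pass rates below a sharp threshold go to zero. The threshold tends to about 3.7% as the regularization $\tau$ vanishes. Over all classes that represent exact PMD, with initial pass rates at least $\mu$, the worst-case limiting error is $\Theta(\min\{1,1/(\mu\tau^4)\})$.

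We also characterize the regression targets that converge on every such class. Exactly one family of pass-rate-dependent temperatures repairs PMD-mean. Every target computed from a fixed number of rewards fails, among those that do not penalize all-wrong groups.

## 1 Introduction

Policy mirror descent (PMD; Geist et al., 2019) improves a policy by reweighting its responses with the exponentiated reward. In post-training of language models, this step can be implemented by regressing log-probability ratios on a target. The exact target contains a log-partition function, which is hard to estimate from a few rollouts. Kimi Team (2025) substitute the mean reward.

Xu et al. (2026) call the two methods PMD-part and PMD-mean. They show that the unrestricted minimizer of the PMD-mean loss is a mirror descent step with an additional $\chi^2$ penalty, whose weight adapts to the prompt. Their convergence analysis treats one prompt and assumes that this minimizer belongs to the policy class.

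A model, however, serves many prompts with the same parameters. With binary rewards, exact PMD adds the same amount to the log-odds of success on every prompt, which a single parameter can do. The adaptive penalty makes PMD-mean request a different amount on each prompt. A model that runs exact PMD perfectly may be unable to comply. This leads to our question:

> *If a model can represent every exact PMD update, does PMD-mean still learn every prompt?*

**Our results.** The answer is no, for every value of the regularization parameter $\tau$. PMD-mean requests a larger step on an easy prompt than on a hard prompt with the opposite log-odds. A model with a sharpening parameter fits this difference by sharpening. The sharpening compounds geometrically, while the useful progress is additive, so sufficiently hard prompts are lost.

We determine the worst-case loss up to a constant factor. We then show that a better finite-group estimate of the log-partition function cannot remove the failure.

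**Contributions.**

- **A sharp unlearning threshold.** We find the limit of PMD-mean in the log-linear class $\pi\propto\pi_0^\beta e^{\alpha r}$ with widely spread difficulties (Theorem 3.3).
- **A tight error floor.** We prove matching upper and lower bounds of order $\min\{1,1/(\mu\tau^4)\}$ (Theorems 4.1 and 4.2). The upper bound does not assume that the PMD-mean target is realizable.
- **A characterization of safe targets.** We identify the targets that converge on every class representing exact PMD (Theorem 5.1).

## 2 Preliminaries

Prompts $x$ are drawn from $\mathcal D$. Each has finitely many responses $y$ with rewards $r(x,y)\in\{0,1\}$, and both values occur. Policies are measurable and have full support. The *pass rate* of $\pi_t$ is $p_t(x)=\mathbb E_{y\sim\pi_t(\cdot|x)}r(x,y)$, and $J(\pi_t)=\mathbb E_x p_t(x)$. Its *logit* $z_t(x)$ is defined by $p_t=\sigma(z_t)$, where $\sigma(z)=1/(1+e^{-z})$. Throughout,
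$$p=\sigma(z),\qquad q=1-p,\qquad v=v(z)=pq,\qquad H=1/\tau .$$

**Classes that represent exact PMD.** The *tilt* of $\pi$ by $\delta\in\mathbb R$ is $T_\delta\pi(y|x)\propto\pi(y|x)e^{\delta r(x,y)}$. It adds $\delta$ to every logit. Exact PMD is $\pi_{t+1}=T_H\pi_t$.

**Assumption 2.1 (Closure under tilts).** $T_\delta\pi\in\Pi$ for all $\pi\in\Pi$ and $\delta\in\mathbb R$.

This holds for every log-linear class whose features span the reward. That is the standard setting in which natural policy gradient has no approximation error (Agarwal et al., 2021). An *instance* consists of $\mathcal D$, $r$, a class $\Pi$ satisfying Assumption 2.1, and $\pi_0\in\Pi$.

**The two regressions.** Write $s_\pi=\log(\pi/\pi_t)$. Both algorithms choose
$$\pi_{t+1}\in\arg\min_{\pi\in\Pi}\ \tfrac12\,\mathbb E_x\mathbb E_{y\sim\pi_t(\cdot|x)}\big(s_\pi(x,y)-a(x,y)\big)^2 . \tag{1}$$

PMD-part uses $a=Hr-\log\mathbb E_{\pi_t}e^{Hr}$. It produces $\pi_t=T_{tH}\pi_0$, so $J(\pi_t)\to1$ on every instance. If $p_0\ge\mu$ on all prompts, then $1-J(\pi_t)\le e^{-t/\tau}/\mu$.

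PMD-mean uses $a=H\Delta$, where $\Delta=r-p_t$. Replacing $p_t$ by a leave-one-out average changes the expected loss by a constant. Our results therefore apply to the expected loss for every group size.

## 3 Implicit Sharpening of PMD-mean

### 3.1 A Prompt-Dependent Step Size

We first fix one prompt. The following identity is Lemma D.1 of Xu et al. (2026), written for a general target.

**Lemma 3.1 (Excess loss).** Suppose that $s^\star=s_{\pi^\star}$ satisfies $a=s^\star+\kappa e^{s^\star}$ for a constant $\kappa\ge0$. Then every policy $\pi$ satisfies
$$\tfrac12\mathbb E_{\pi_t}(s_\pi-a)^2-\tfrac12\mathbb E_{\pi_t}(s^\star-a)^2=\tfrac12\mathbb E_{\pi_t}(s_\pi-s^\star)^2+\kappa\,\mathrm{KL}(\pi^\star\|\pi).$$

The tilt $T_\delta\pi_t$ has log-ratio $\delta\Delta-k(z,\delta)$, where $k(z,\delta)=\log(q+pe^\delta)-p\delta$. Its PMD-mean loss, and the derivative of that loss, are
$$\ell(z,\delta)=\tfrac12v(\delta-H)^2+\tfrac12k(z,\delta)^2,\qquad G(z,\delta)=\partial_\delta\ell=v(\delta-H)+kk', \tag{2}$$
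where $k'=\partial_\delta k=\sigma(z+\delta)-\sigma(z)$.

**Lemma 3.2 (Requested step).** Let $f(u)=(1-e^{-u})(u-1+e^{-u})$.

(a) The function $\ell(z,\cdot)$ is $v$-strongly convex, with minimizer $h(z)\in(0,H)$. The policy $\pi^\star=T_{h(z)}\pi_t$ satisfies the hypothesis of Lemma 3.1 for $a=H\Delta$.

(b) If $H\le1/2$, then $0\le G(z,H)\le v^2H^3$ and $H-h(z)\le vH^3$.

(c) If $z\ge0$ and $z'\ge z+5$, then $h(z')-h(z)\ge e^{-z}f(H)/50$. Moreover, $\min\{1,H\}^2/8\le f(H)/H\le1$.

Thus unrestricted PMD-mean improves every prompt, but by unequal amounts. All proofs are in the appendices.

### 3.2 A Sharp Unlearning Threshold

Consider the class that can tilt the base policy and sharpen it:
$$\pi_{\alpha,\beta}(y|x)\propto\pi_0(y|x)^\beta\,e^{\alpha r(x,y)},\qquad(\alpha,\beta)\in\mathbb R^2 . \tag{3}$$
Each prompt has one correct and one incorrect response. The prompt $x\in\mathbb R$ has a bounded density $\rho$ that is continuous and positive at $0$. The initial logit is $z_0(x)=Lx$, so $L$ measures the spread of difficulties.

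**Theorem 3.3 (Unlearning threshold).** For every $\tau>0$ there is $\zeta(\tau)\in(0,\infty)$, independent of $\rho$, with the following property. For all sufficiently large $L$, the PMD-mean iterates in (3) exist and are unique, and
$$p_t(x)\longrightarrow\begin{cases}1,&z_0(x)>-\zeta_L,\\0,&z_0(x)<-\zeta_L,\end{cases}$$
where $\zeta_L\to\zeta(\tau)$ as $L\to\infty$. Both limits are approached doubly exponentially in $t$.

As $\tau\to0$, $\zeta(\tau)$ converges to the unique positive root $\zeta_0$ of
$$\int_0^{\zeta}u(\zeta-u)\tanh(u/2)\,du=2\int_0^\infty\frac{u^2}{1+e^u}\,du . \tag{4}$$

Numerically, $\zeta_0\approx3.26$, which corresponds to a pass rate $\sigma(-\zeta_0)\approx0.037$.

Both $J(\pi_0)$ and $\lim_tJ(\pi_t)$ tend to $\Pr(x>0)$ as $L\to\infty$. The total gain from running PMD-mean forever therefore vanishes, while PMD-part solves every prompt.

**Remark 3.4 (Source of the failure).** Each regression here is convex, and increasing $\alpha$ improves all prompts at once. Thus neither local minima nor a trade-off between the prompts' rewards explains the failure. It comes from the term $k^2$ in (2), which is the implicit regularizer. Without that term, every step is exact PMD.

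## 4 Implications on Convergence

### 4.1 An Upper Bound for Every Class

A large $\tau$ limits the damage, whatever the policy class.

**Theorem 4.1 (Convergence up to a floor).** Let $\tau\ge2$, consider any instance with $p_0\ge\mu$, and set $t_0=\lceil13\tau\log(1/\mu)\rceil$. For all $t\ge t_0$, PMD-mean satisfies
$$1-J(\pi_t)\le\frac{4}{\mu\tau^4}+\exp\Big(-\frac{t-t_0}{14\tau}\Big).$$
The same holds whenever each $\pi_{t+1}$ has PMD-mean loss at most that of $T_H\pi_t$.

The theorem needs no convexity or bound on log-ratios. The key step is that $\mathbb E_x(1-p_t(x))^2$ decreases at every iteration, and its decrease pays for the fitting errors of all iterations together.

### 4.2 A Matching Lower Bound

**Theorem 4.2 (Three prompts suffice).** Let $\tau>0$ and $\mu\in(0,1/2]$, and define $W\in(0,1)$ by
$$\frac{W}{1-W}=\frac{10^{-12}}{\mu\max\{1,\tau\}^4}.$$
There is an instance with three prompts, two responses per prompt, a smooth two-parameter class and $p_0\ge\mu$, on which the minimizers in (1) exist and every run of PMD-mean has $\limsup_tJ(\pi_t)\le1-W$. This remains true if each step selects an arbitrary stationary point of its loss.

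We have not optimized the constants.

**Corollary 4.3 (Error floor and iteration complexity).** Consider all instances with $p_0\ge\mu$, where $\mu\le1/2$.

(a) The supremum of $\limsup_t(1-J(\pi_t))$ for PMD-mean is $\Theta(\min\{1,1/(\mu\tau^4)\})$.

(b) Let $\epsilon$ be below an absolute constant. With the best fixed $\tau$, the number of iterations after which the error is guaranteed to stay at most $\epsilon$ is $\Theta\big((\mu\epsilon)^{-1/4}\log\frac1{\mu\epsilon}\big)$.

By comparison, exact PMD-part reaches error $\epsilon$ in one iteration with $1/\tau=\log(1/(\mu\epsilon))$.

The exponent has a simple interpretation. The requested steps have size $\tau^{-1}$ and differ by $\tau^{-3}$. Fitting the differences saves about $\tau^{-6}$ in loss. Reversing the step on prompts of total frequency $W$ and pass rate $\mu$ costs about $W\mu\tau^{-2}$. The two balance at $W\approx1/(\mu\tau^4)$.

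## 5 Exact Characterization of Safe Targets

We now ask whether another target avoids the failure. A *target rule* is a pair of continuous functions $a_0,a_1:(0,1)\to\mathbb R$ such that, for some $M\ge1$,
$$|a_0|,|a_1|\le M,\qquad a_0(p)\ge-Mp .$$
It is used in (1) with $a(x,y)=a_{r(x,y)}(p_t(x))$. The last condition says that the penalty on wrong responses vanishes with the pass rate. A rule is *safe* if every run on every instance has $J(\pi_t)\to1$. Let $Z_\eta(p)=1-p+pe^\eta$.

**Theorem 5.1 (Safe targets).** A target rule is safe if and only if there are a constant $\eta>0$ and a function $\kappa\ge0$ such that, for all $p\in(0,1)$ and $j\in\{0,1\}$,
$$a_j(p)=s_j+\kappa(p)e^{s_j},\qquad s_j=\eta j-\log Z_\eta(p). \tag{5}$$
A safe rule produces $\pi_t=T_{\eta t}\pi_0$. For any other rule and any $\epsilon\in(0,1)$, there is an instance on which the minimizers exist and every run has $\limsup_tJ(\pi_t)\le\epsilon$.

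The weight $\kappa$ of the implicit regularizer may therefore depend on the prompt, but the resulting step $\eta$ may not.

**Corollary 5.2 (Temperatures and finite groups).**

(a) Run PMD-mean with a continuous temperature $\tau(p)$ bounded away from zero. It is safe if and only if, for some $\eta>0$,
$$\tau(p)=\tau_\eta(p):=\frac{Z_\eta(p)}{\eta+(e^\eta-1)\log Z_\eta(p)} .$$

(b) Fix $n$. Let the target be any function of the response's reward and the rewards of $n-1$ independent rollouts, nonnegative when all $n$ rewards are zero. Minimizing the expected squared loss is not safe.

Xu et al. (2026) suggest scaling $\tau$ with the pass rate, on statistical grounds, and leave this open. Part (a) gives the only safe schedules. They agree with that suggestion for large steps, since $\eta\tau_\eta(p)\to p$ as $\eta\to\infty$.

Part (b) covers leave-one-out PMD-part, standardized advantages, the log-sum-exp advantage of Ritter et al. (2026), and the shifted mean of Sakhi et al. (2026).

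**Remark 5.3 (Centering the log-ratio).** The obstruction concerns targets built from rewards alone. The pairwise loss of Gao et al. (2024) has expectation proportional to $\mathbb E_x\mathrm{Var}_{\pi_t}(s_\pi-Hr)$. It is minimized exactly by $T_H\pi_t$, so it converges on every instance with groups of size two.

## 6 Related Work

**Log-ratio regression.** The closest work is Xu et al. (2026). Lemma 3.1 is theirs, and Lemma 3.2(a) is the binary case of their Lambert-$W$ solution. Their one-step guarantee assumes that this solution is realizable, so our lower bounds do not contradict it.

Sakhi et al. (2026) extend the unrestricted solution to general advantages and show that a finite-group log-sum-exp baseline changes the target policy. Cao et al. (2026) show that, without importance weights, the regularized optimum is stationary only if the baseline equals the optimal soft value there. These results identify a bias in one regularized problem. Such a bias need not prevent an iterated method from maximizing reward, and our results determine when it does. The centering in Remark 5.3 is developed further by Cao et al. (2026) and Zhang (2026).

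**Interference between prompts.** Schaul et al. (2019) describe winner-take-all dynamics caused by shared parameters. Nguyen et al. (2025) observe negative interference in reasoning models, and Huang et al. (2026) study coverage collapse in post-training. Li et al. (2026) study offline mirror descent with parametric policies. Scalar recursions for pass rates appear in Mroueh (2025) and Heckel et al. (2026). Decugis et al. (2026) describe training by a shift and a stretch of pass-rate logits, which are the two coordinates of (3). Theorem 3.3 derives a compounding stretch from the PMD-mean loss and locates the resulting threshold.

## 7 Conclusion

The adaptive regularizer that makes PMD-mean conservative on one prompt can make it unlearn prompts in a shared model. We determined the worst-case error up to constants and characterized the targets that avoid it.

Our results concern population losses and binary rewards. They do not weigh this bias against sampling error or measure it in language models. The class in Theorem 4.2 is nonlinear. Theorem 3.3 shows that log-linear classes also fail, but the exact order of their worst-case floor remains open.

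## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Expand the square around $s^\star$. The cross term is
$$\mathbb E_{\pi_t}[(s_\pi-s^\star)(s^\star-a)]=-\kappa\,\mathbb E_{\pi^\star}[s_\pi-s^\star]=\kappa\,\mathrm{KL}(\pi^\star\|\pi).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

Direct computation gives
$$k'(z,\delta)=v\,\frac{e^\delta-1}{q+pe^\delta}=v\,\frac{1-e^{-\delta}}{p+qe^{-\delta}},\qquad k(z,0)=0. \tag{6}$$

(a) The function $k(z,\cdot)$ is convex and nonnegative, so its square is convex. This gives strong convexity, and in particular
$$|\delta-h(z)|\le|G(z,\delta)|/v . \tag{7}$$
Since $G(z,0)<0<G(z,H)$, we have $h\in(0,H)$.

Let $s^\star=h\Delta-k(z,h)$. The function $e^{s^\star}$ is affine in $r$, with mean one and slope $k'/v$. Hence $e^{s^\star}=1+\Delta k'/v$. Using $G(z,h)=0$,
$$s^\star+ke^{s^\star}=(h+kk'/v)\Delta=H\Delta .$$
This is the hypothesis of Lemma 3.1 with $\kappa=k(z,h)$.

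(b) For $\delta\ge0$, (6) gives $k'\le v(e^\delta-1)$. Thus $G(z,H)\le v^2(e^H-1)(e^H-1-H)\le v^2H^3$ when $H\le1/2$. Now apply (7).

(c) For $\delta\ge0$, (6) gives $v(1-e^{-\delta})\le k'\le q(1-e^{-\delta})$. Since $H-h=kk'/v$,
$$vf(h)\le H-h\le e^{-z}f(h).$$
Write $f(u)=(1-e^{-u})\int_0^u(1-e^{-s})\,ds$. This shows that $f(u)/u$ is increasing and at most one, that $f(2u)\le8f(u)$, and that $f(u)\ge u^3/8$ on $[0,1]$. The bounds on $f(H)/H$ follow.

For $z\ge0$ we get $H-h\le h$, so $f(h)\ge f(H)/8$. Also $v\ge e^{-z}/4$. Therefore
$$h(z')-h(z)\ge e^{-z}f(H)\big(\tfrac1{32}-e^{-5}\big)\ge e^{-z}f(H)/50.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.3

We use a standard stability fact. Suppose convex functions $F_n:\mathbb R^2\to[0,\infty]$ are finite on an open ball and converge there pointwise to a finite function with a strict minimum at the center. Then $F_n$ has minimizers for large $n$, and they converge to the center. Indeed, the convergence is locally uniform (Rockafellar, 1970, Theorem 10.8). On any small circle, $F_n$ therefore eventually exceeds its value at the center, and convexity confines the minimizers to that disc.

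**Step 1: reduction to two variables.** The logit of $\pi_{\alpha,\beta}$ is $z=\alpha+\beta Lx$. If $\beta>0$, the available logit increments are exactly $c+\lambda z$ with $(c,\lambda)\in\mathbb R^2$. Such an increment gives
$$\beta'=(1+\lambda)\beta,\qquad\alpha'=(1+\lambda)\alpha+c. \tag{8}$$
After a change of variables, the loss is a positive multiple of the strictly convex function
$$F_w(c,\lambda)=\int w(z)\,\ell(z,c+\lambda z)\,dz,\qquad w(z)=\frac1{\rho(0)}\,\rho\Big(\frac{z-\alpha}{\beta L}\Big).$$

We have $k(-z,-\delta)=k(z,\delta)$ and $k\le pe^\delta+p|\delta|$. Hence
$$k(z,c+\lambda z)\le e^{|c|-(1+\lambda)|z|}+e^{-|z|}|c+\lambda z| .$$
On compact subsets of $\{\lambda>-1\}$, the function $\ell(z,c+\lambda z)$ thus has an integrable majorant. By convexity, we may also differentiate under the integral there.

**Step 2: the problem with $w\equiv1$.** The function $F_1$ is strongly convex, and it is lower semicontinuous by Fatou's lemma. It has a unique minimizer $(c_*,\lambda_*)$. We show that both coordinates are positive.

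The terms $v\lambda z$ and $(kk')(z,\lambda z)$ are odd in $z$, and $\int v=1$. Hence
$$\partial_cF_1(0,\lambda)=-H<0\qquad(\lambda>-1). \tag{9}$$
In particular, the minimizer $c_0$ of $F_1(\cdot,0)$ is positive.

For $z,u>0$ we have $v(-z+u)>v(z+u)$. Integrating over $u$ once, and then again, gives $k'(-z,c_0)>k'(z,c_0)>0$ and $k(-z,c_0)>k(z,c_0)>0$. Therefore
$$\partial_\lambda F_1(c_0,0)=\int z\,(kk')(z,c_0)\,dz<0 .$$
By the gradient inequality, $F_1\ge F_1(c_0,0)$ on $\{\lambda\le0\}$. The point $(c_0,0)$ is not a minimizer, so $\lambda_*>0$. Then (9) gives $c_*>0$. Define $\zeta(\tau)=c_*/\lambda_*$.

**Step 3: iteration.** Fix $0<\epsilon<\min\{c_*,\lambda_*\}$ and put $B=(c_*+\epsilon)/(\lambda_*-\epsilon)$. Consider the region $\beta\ge1$, $0\le\alpha/\beta\le B$. There, the argument of $\rho$ in $w(z)$ has absolute value at most $(|z|+B)/L$. Along any sequence of such states with $L\to\infty$, we have $w\to1$ pointwise and boundedly.

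Dominated convergence and the stability fact now apply. For all large $L$, the minimizer of $F_w$ is within $\epsilon$ of $(c_*,\lambda_*)$ at every state in the region.

The run starts at $(\alpha_0,\beta_0)=(0,1)$. By (8) and induction,
$$\beta_t\ge(1+\lambda_*-\epsilon)^t,\qquad\frac{\alpha_t}{\beta_t}=\sum_{s<t}\frac{c_s}{\beta_{s+1}}\le B,$$
where $(c_s,\lambda_s)$ is the increment chosen at step $s$. The run therefore stays in the region. The ratio $\alpha_t/\beta_t$ increases to a limit
$$\zeta_L\in\Big[\frac{c_*-\epsilon}{\lambda_*+\epsilon},\ \frac{c_*+\epsilon}{\lambda_*-\epsilon}\Big].$$
Since $z_t(x)=\beta_t\,(z_0(x)+\alpha_t/\beta_t)$, the logits diverge geometrically with the stated signs. As $\epsilon$ was arbitrary, $\zeta_L\to\zeta(\tau)$.

**Step 4: the limit $\tau\to0$.** Write $d_\pm=\max\{\pm d,0\}$. By convexity, $k(z,Hd)/H$ increases to $qd_++pd_-$ as $H\to\infty$. Monotone convergence gives
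$$H^{-2}F_1(Hc,H\lambda)\ \uparrow\ \bar F(c,\lambda)=\tfrac12\int\big[v(d-1)^2+(qd_++pd_-)^2\big]dz,\qquad d=c+\lambda z .$$
The limit is finite and strictly convex on $\{\lambda>0\}$.

Put $c=\lambda\zeta$ with $\lambda,\zeta>0$. The derivative of the integrand in $d$, including the factor $\frac12$, is $m(z)d-v$. Here $m=q$ for $z>-\zeta$ and $m=p$ otherwise, that is,
$$m(z)=\sigma(-|z|)+\mathbf 1\{-\zeta<z<0\}\tanh(|z|/2).$$
The stationarity equations are
$$\int m(z)\,z(z+\zeta)\,dz=0,\qquad\lambda\int m(z)(z+\zeta)\,dz=1 .$$
The first is (4). Its left side in (4) increases strictly from $0$ to $\infty$, so there is a unique root $\zeta_0$. The integral in the second equation is positive, so that equation determines some $\lambda>0$.

Thus $\bar F$ has a strict minimum with $c/\lambda=\zeta_0$. The stability fact gives $\zeta(\tau)\to\zeta_0$. $\blacksquare$

## B Missing Proofs in Section 4

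### B.1 Proof of Theorem 4.1

Here $H\le1/2$. On each prompt, let $s^\star$ be the log-ratio of $T_{h(z_t)}\pi_t$, and define $e_t(x)\ge0$ by $e_t^2=\mathbb E_{\pi_t}(s_{\pi_{t+1}}-s^\star)^2$.

**Step 1: fitting error.** The loss of $\pi_{t+1}$ is at most that of $T_H\pi_t\in\Pi$. Lemma 3.1, strong convexity and Lemma 3.2(b) give
$$\mathbb E_xe_t^2\le2\,\mathbb E_x\big[\ell(z_t,H)-\ell(z_t,h(z_t))\big]\le\mathbb E_x\frac{G(z_t,H)^2}{v_t}\le H^6\,\mathbb E_x[p_t^3q_t^3]. \tag{10}$$

**Step 2: a decreasing potential.** Lemma 3.2(b) gives $h\ge15H/16$, so $1-e^{-h}\ge\frac34h\ge\frac23H$. On correct responses,
$$s^\star=-\log\big(1-q_t(1-e^{-h})\big)\ge\tfrac23Hq_t .$$
Using $e^s\ge1+s$ and Cauchy–Schwarz,
$$p_{t+1}=\mathbb E_{\pi_t}[re^{s_{\pi_{t+1}}}]\ge p_t+\tfrac23Hp_tq_t-\sqrt{p_t}\,e_t .$$
With $\theta=\frac23Hp_t$, this reads $q_{t+1}\le(1-\theta)q_t+\theta\cdot\sqrt{p_t}\,e_t/\theta$. By convexity of the square,
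$$q_{t+1}^2\le q_t^2-\tfrac23Hp_tq_t^2+\xi_t,\qquad\xi_t:=\frac{3e_t^2}{2H}. \tag{11}$$
Since $p^2q\le4/27$, (10) implies
$$\mathbb E_x\xi_t\le\tfrac29H^5\,\mathbb E_x[p_tq_t^2]. \tag{12}$$
Thus $\mathbb E_xq_t^2$ decreases by at least $\frac{47}{72}H\,\mathbb E_x[p_tq_t^2]$ at step $t$. Summing over $t$ and using (12) again,
$$\mathbb E_x\sum_{t\ge0}\xi_t\le\tfrac{16}{47}H^4\le\tfrac12H^4 .$$
Let $S=\{x:\sum_t\xi_t(x)\le\mu/4\}$. Markov's inequality gives $\mathcal D(S^c)\le2H^4/\mu$.

**Step 3: prompts in $S$ reach a constant pass rate.** Fix $x\in S$. Let $u_t=1-q_t^2\in[p_t,2p_t]$ and $w_t=u_t-\sum_{s\ge t}\xi_s$. Then $w_0\ge3\mu/4$ and $w_t\le u_t\le w_t+1/4$. By (11),
$$w_{t+1}\ge w_t+\tfrac H3u_t(1-u_t).$$
So $w_t$ is nondecreasing. While $w_t\le1/2$, it grows by a factor of at least $1+H/12\ge e^{H/13}$ per step. For all $t\ge t_0$ we therefore have $w_t\ge1/2$, and hence $p_t\ge1/4$.

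**Step 4: contraction.** Let $Q_t=\mathbb E_x[q_t^2\mathbf 1_S]$. For $t\ge t_0$, (11) and (12) give
$$Q_{t+1}\le\big(1-\tfrac H6\big)Q_t+\tfrac29H^5\big(Q_t+\mathcal D(S^c)\big)\le\big(1-\tfrac H7\big)Q_t+\frac{4H^9}{9\mu}.$$
Hence $Q_t\le e^{-(t-t_0)H/7}+4H^8/\mu$. Finally,
$$1-J(\pi_t)\le\mathcal D(S^c)+\sqrt{Q_t}\le\frac{4H^4}{\mu}+e^{-(t-t_0)H/14}.\qquad\blacksquare$$

### B.2 Proof of Theorem 4.2

**The instance.** Let $\varepsilon=f(H)/(1000H)$. Prompts 1 and 2 each have probability $\omega=(1-W)/2$, and prompt 3 has probability $W$. By Lemma 3.2(c),
$$W\mu/\omega\le2\cdot10^{-4}\varepsilon^2 . \tag{13}$$

Choose a smooth $\phi$ with $\phi(0)=0$ such that, for every integer $t\ge0$,
$$\phi'\ge\varepsilon e^{-tH}\ \text{ on }(-\infty,4H(t+1)],\qquad\phi(4H(t+1))-\phi(4Ht)\le8H\varepsilon e^{-tH}. \tag{14}$$
To obtain $\phi'$, take the step function equal to $\varepsilon$ on $(-\infty,4H]$ and to $\varepsilon e^{-tH}$ on $(4Ht,4H(t+1)]$. Smooth each jump within a sufficiently short interval to its right.

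The class has parameters $(\alpha,\beta)\in\mathbb R^2$ and logits
$$z^1=5+\alpha+\phi(\beta),\qquad z^2=\alpha,\qquad z^3=\log\frac{\mu}{1-\mu}+\alpha-\beta .$$
A tilt shifts $\alpha$, so Assumption 2.1 holds. Start at $(0,0)$, where all pass rates are at least $\mu$. The loss is coercive in $(z^2,z^3)$, so minimizers exist.

**The invariant.** We prove by induction that
$$\alpha_t\ge0,\qquad z^1_t\le5+tH,\qquad\beta_t\ge4Ht . \tag{15}$$
It implies $0\le z_t^2\le z_t^1-5\le tH$ and
$$p_t(3)\le e^{z_t^3}\le2\mu e^{-3tH}, \tag{16}$$
which proves the theorem.

Assume (15) at time $t$. Write $h_i=h(z_t^i)$ and $d=20H\varepsilon e^{-tH}$. Lemma 3.2(c) gives $h_1-h_2\ge d$. By (14), $\phi$ increases by at most $0.4d$ on each interval $[4Hs,4H(s+1)]$ with integer $s\ge t$.

Let $(\alpha',\beta')$ be a stationary point, with logit increments $\delta_i$, and put $G_i=G(z_t^i,\delta_i)$. Then
$$\delta_1-\delta_2=\phi(\beta')-\phi(\beta_t),\qquad\delta_2-\delta_3=\beta'-\beta_t .$$
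Stationarity gives
$$G_1=\frac{WG_3}{\omega\phi'(\beta')},\qquad G_2=-G_1-\frac W\omega G_3 . \tag{17}$$
Each $G_i$ has the sign of $\delta_i-h_i$.

Suppose that $G_3\ge0$. Then $\delta_1\ge h_1$, $\delta_2\le h_2$ and $\delta_3>0$. Hence $\delta_1-\delta_2\ge d$ and $\beta'-\beta_t<H$. The latter forces $\phi(\beta')-\phi(\beta_t)\le0.8d$, a contradiction.

So $G_3<0$. Then (17) gives $\delta_1<h_1<H$ and $\delta_2>h_2>0$. This proves the first two parts of (15) at time $t+1$.

For the third part, suppose that $\beta'<4H(t+1)$. Then $\delta_1-\delta_2\le0.4d$ and $\delta_3>-4H$. Since $G$ is increasing in $\delta$ and $k(z,-4H)\le4Hp$,
$$|G_3|\le|G(z_t^3,-4H)|\le9Hp_t(3).$$
Combining this with (13), (14), (16) and (17),
$$|G_1|,|G_2|\le\frac W\omega\cdot18H\mu e^{-3tH}\cdot\frac{2e^{tH}}\varepsilon\le0.0072\,H\varepsilon e^{-2tH}.$$
For $i=1,2$ we have $v(z_t^i)\ge e^{-5-tH}/4\ge e^{-tH}/600$. So (7) gives $|\delta_i-h_i|<d/4$. Then $h_1-h_2<d/4+0.4d+d/4<d$, a contradiction. This completes the induction. $\blacksquare$

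### B.3 Proof of Corollary 4.3

(a) The lower bound is Theorem 4.2. The upper bound is Theorem 4.1 when $\tau\ge2$. When $\tau<2$ it is trivial, because $1/(\mu\tau^4)\ge1/8$.

(b) For the upper bound, use Theorem 4.1 with $\tau=(8/(\mu\epsilon))^{1/4}$.

Conversely, for small $\epsilon$, part (a) forces $\tau\gtrsim(\mu\epsilon)^{-1/4}$. Take a single prompt with $p_0=\mu$ and the unrestricted class. Each step raises the logit by less than $1/\tau$. Reaching error $\epsilon$ therefore takes at least $\tau\log\frac{(1-\mu)(1-\epsilon)}{\mu\epsilon}$ steps. $\blacksquare$

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

Suppose that (5) holds for some real $\eta$ and some $\kappa\ge0$. By Lemma 3.1, $T_\eta\pi_t$ is the unique minimizer, up to null sets of prompts. If $\eta>0$, the rule is safe by dominated convergence. If $\eta\le0$, a single prompt with $p_0=\epsilon$ is the required failing instance.

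It remains to treat rules for which (5) holds for no real $\eta$.

**Step 1: every common step has positive excess loss.** For $z\in\mathbb R$ and $u\in(0,1)$, let $\nu_{z,u}=(p,\ q(1-u),\ qu)$ be a distribution on three responses with rewards $(1,0,0)$. Starting from $\nu_{z,u}$, let $R(z,u,\delta)$ be the loss of the tilt by $\delta$ minus the unrestricted minimum loss.

The loss diverges at the boundary of the simplex, locally uniformly in $(z,u)$. So the minimum is attained and continuous, and a minimizer can be chosen measurably. The minimum is at most $M^2/2$, the bound on the loss of not moving. The loss of the tilt is at least half the variance of its residual, and its log-ratios are at most $|\delta|$ in absolute value. Hence
$$\tfrac12v(z)(|\delta|-2M)_+^2-\tfrac12M^2\le R(z,u,\delta)\le\tfrac12(|\delta|+M)^2 . \tag{18}$$

Let $X$ be standard Cauchy and let $U$ be independent and uniform on $(0,1)$. Define $\bar R(\alpha,\delta)=\mathbb E\,R(X+\alpha,U,\delta)$.

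Suppose that $\bar R(0,\eta)=0$. By continuity, the tilt by $\eta$ is then a global minimizer for all $(z,u)$. The Lagrange conditions give (5) with a real-valued $\kappa(p)$.

If $\kappa(p)<0$, then $a_j<s_j$, so $pe^{a_1}+qe^{a_0}<1$. We can then fit the first two responses exactly and put the remaining mass on the third. This has loss $O(u\log^2u)$ as $u\to0$. The loss of the tilt is positive and independent of $u$, which contradicts its optimality. So $\kappa\ge0$, contrary to our assumption on the rule.

Thus $\bar R(0,\cdot)$ is positive. By (18), it is continuous and grows quadratically. Shifting the Cauchy density by $\alpha$ lowers it by a factor of at most $2(1+\alpha^2)$. Hence there is $c>0$ such that
$$\bar R(\alpha,\delta)\ge c\,(1+\delta^2)/K^2\qquad\text{whenever }K\ge1,\ |\alpha|\le K. \tag{19}$$

**Step 2: suppressing a hard prompt is cheap.** We claim that
$$R(z,u,\delta)\le\sigma(z)(|\delta|+M+2)^2\qquad(z\le0,\ \delta\le0). \tag{20}$$
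By Jensen's inequality, the mean log-ratio of any policy on the wrong responses is at most $-\log q\le2p$. The minimum loss is therefore at least $\frac12q(a_0-2p)_+^2$.

The tilt has log-ratio $s_1\in[\delta,0]$ on the correct response and $s_0\in[0,2p]$ on the wrong ones. If $a_0\ge2p$, then $(s_0-a_0)^2\le(a_0-2p)^2+4Mp$. Otherwise $|s_0-a_0|\le(M+2)p$. In both cases,
$$R\le\tfrac p2(|\delta|+M)^2+\tfrac p2(M+2)^2,$$
which gives (20).

**Step 3: the instance.** With probability $1-\epsilon$, the prompt is a fixed $x^\circ$. Otherwise it is an auxiliary prompt $(X,U,V)$, where $V$ is a further independent uniform variable on $(0,1)$.

Take $K_0$ large in terms of $M,c,\epsilon$, and set $K_{n+1}=K_n^3$. A policy has *type* $(n,\alpha)$ if:

- it plays $\nu_{\alpha-2K_n,\,1/2}$ on $x^\circ$;
- it plays $\nu_{X+\alpha,\,U}$ on auxiliary prompts with $V\le K_n^{-2}$.

It is unrestricted on the other prompts. Let $\Pi$ consist of all policies of all types with $n\ge0$ and $\alpha\in\mathbb R$. This class is closed under tilts. Start from any policy of type $(0,0)$.

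**Step 4: every update increases $n$.** Suppose that $\pi_t$ has type $(n,\alpha)$ with $|\alpha|\le K_n$. We show that minimizers exist, and that each has a type $(n',\alpha')$ with $n'>n$ and $|\alpha'|\le K_{n'}$.

Consider the policy of type $(n+1,\alpha)$ that is optimal on its unrestricted prompts. By (18) and (20), its excess over the unrestricted minimum loss is at most
$$\tfrac12M^2K_n^{-6}+e^{-K_n}(2K_n^3+M+2)^2\le M^2K_n^{-6}. \tag{21}$$

Now take any policy of type $(n',\alpha+\delta)$ that does at least as well. It tilts by $\delta$ all auxiliary prompts with $V\le K_{\max\{n,n'\}}^{-2}$. Comparing (19) with (21),
$$1+\delta^2\le\frac{M^2}{\epsilon c}\,K_n^{-4}\,K_{\max\{n,n'\}}^2 .$$
For large $K_0$, this is impossible if $n'\le n$. If $n'>n$, it gives $|\delta|\le K_{n'}/2$, and so $|\alpha+\delta|\le K_{n'}$.

For existence, note that such a policy changes the logit of $x^\circ$ by $\delta-2K_{n'}+2K_n\le-K_{n'}$. By (18), only finitely many $n'$ are compatible with (21). For each of them, $\delta$ lies in a compact interval, and the loss optimized over the unrestricted prompts is continuous in $\delta$. So the minimum is attained.

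By induction, $p_t(x^\circ)\le e^{-K_t}\to0$. Hence $\limsup_tJ(\pi_t)\le\epsilon$. $\blacksquare$

### C.2 Proof of Corollary 5.2

Eliminating $\kappa$ shows that (5) holds with a real-valued $\kappa$ exactly when
$$a_1(p)-e^\eta a_0(p)=\eta+(e^\eta-1)\log Z_\eta(p). \tag{22}$$

(a) For $a_j=(j-p)/\tau(p)$, the left side is $Z_\eta(p)/\tau(p)$. So (22) is equivalent to $\tau=\tau_\eta$. Averaging (5) under $\pi_t$ gives $\kappa=\mathrm{KL}(\pi_t\|T_\eta\pi_t)\ge0$, so the sign condition holds automatically.

(b) Up to an additive constant, the expected loss is (1) with $a_j(p)$ equal to the conditional mean of the target given reward $j$. These functions are polynomials in $p$ with $a_0(0)\ge0$, so they form a target rule. The left side of (22) is then a polynomial, while the right side is not a polynomial for any $\eta>0$. By Theorem 5.1, the rule is not safe. $\blacksquare$
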